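# Characterizing and Recognizing Sign-Solvable Linear Programs That Have Optimal Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear program $\max\{cx \mid Ax=b,\ x\ge 0\}$ is *sign-solvable* if changing the magnitudes of its nonzero coefficients never changes which sign patterns occur among its optimal solutions. Iwata and Kakimura proved that this property is NP-hard to recognize, and gave a sufficient condition for it. We show that the hardness is confined to programs with no optimal solution. For programs in this standard form that have an optimal solution, we give a necessary and sufficient combinatorial condition and test it in $\mathrm O(m\gamma)$ time. Here $m$ is the number of rows of $A$ and $\gamma$ is the number of nonzero coefficients. Within the same bound, we solve every sign-solvable program from its signs. When the condition holds, it also determines the globally optimal sign patterns of nonlinear programs with the same signs, provided the nonzero derivatives of the constraints are bounded away from zero and infinity.

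## 1 Introduction

Consider a linear program in standard form,
$$\mathrm{LP}(A,b,c):\qquad \text{maximize } cx \quad\text{subject to } Ax=b,\ x\ge 0,$$
and suppose that only the signs of the coefficients are known. A program $\mathrm{LP}(\tilde A,\tilde b,\tilde c)$ whose coefficients have these signs is called a *realization*. Following Iwata and Kakimura [6], we call $\mathrm{LP}(A,b,c)$ *sign-solvable* if all realizations have the same set of sign patterns of optimal solutions. For an infeasible or unbounded program this set is empty. We say *properly sign-solvable* if the common set is nonempty. For a program that has an optimal solution, the two notions coincide.

Questions of this kind go back to Samuelson [14], and the book [2] surveys them for linear equations. Klee, Ladner, and Manber [9] showed that sign-solvability of a linear system is co-NP-complete to recognize. For square systems the problem is polynomial, by the theorem of Robertson, Seymour, and Thomas [13] on Pfaffian orientations. Nonnegative solutions are better understood. Lee and Shader [11] recognized in polynomial time the constrained systems whose nonnegative solutions have a single, determined sign pattern. Fischer, Morris, and Shapiro [3, 4] described the matrices whose signs determine the supports of the nonnegative null vectors. None of these results involves an objective function.

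Iwata and Kakimura [6] introduced sign-solvable linear programs and proved that recognizing them is NP-hard. They therefore turned to a subclass, the totally sign-nonsingular programs, which they recognized by means of [13] and solved in $\mathrm O(m\gamma)$ time. As they observed, this subclass misses some very simple sign-solvable programs. Kakimura [7] later characterized the sign-solvable linear complementarity problems with nonzero diagonal entries. This does not cover linear programs, whose optimality conditions have zero diagonal. To our knowledge, no characterization of sign-solvable linear programs has been given.

This paper gives one for all programs in standard form that have an optimal solution (Theorem 4.1). The condition can be tested in $\mathrm O(m\gamma)$ time, without Pfaffian orientations (Theorem 6.2). Thus the hardness found in [6] comes entirely from programs without an optimum. We also give an $\mathrm O(m\gamma)$ algorithm that solves every sign-solvable program (Corollary 5.2).

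For a properly sign-solvable program, linearity turns out to be inessential. The same sign patterns are globally optimal for nonlinear, possibly nonconvex, programs with the same signs, if the nonzero derivatives of the constraints are bounded away from zero and infinity (Theorem 7.1). On the other hand, the recognition theorem does not extend in two natural directions. Even when every realization has an optimum, the problem is co-NP-hard if free variables are allowed, or if we ask about the sign of just one variable (Theorem 8.1).

The main step is a formula that expresses the dual solution as a positive combination of paths (Lemmas 3.1 and 3.2). It shows that the possible signs of a dual variable are the directions in which certain paths cross the corresponding row. We use three earlier ideas: the unisigned partition of [6], the decomposition theorem of [3], and the search over pairs of vertices used for disjoint paths in acyclic digraphs [5, 12].

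Section 2 collects preliminaries, and Section 3 proves the path formula. Section 4 contains the characterization. Sections 5 and 6 give the algorithms for solving and for recognition. Section 7 treats nonlinear programs, and Section 8 contains the hardness results.

## 2 Balanced Sets and Mixed Cycles

Let $U$ and $V$ be the row and column sets of $A$. Put $m=|U|$, and let $\gamma$ be the number of nonzero entries of $A$, $b$, and $c$. In time bounds we assume that $A$ has no zero row or column. We write $M[I,X]$ for the submatrix of $M$ with rows $I$ and columns $X$, and $M[X]$ when all rows are kept. A tilde marks a realization, $e_j$ is a unit row vector, and $\mathbf 1_X$ is the characteristic vector of $X$.

Let $P=(p_{ij})=(A\ \ {-b})$. Its last column is indexed by $g$, and we put $W=V\cup\{g\}$ and $c_g=0$. We identify a feasible solution $x$ with the nonnegative null vector $(x,1)$ of $P$. Its *support* is therefore a subset of $W$ containing $g$, and it carries the same information as the sign pattern of $x$. An *optimal support* is the support of an optimal solution.

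A realization is *generic* if its nonzero entries are algebraically independent. We use the following standard fact, whose second sentence follows from Hall's theorem.

**Proposition 2.1.** *A set of rows of a generic matrix is linearly independent if and only if it can be matched into the columns along nonzero entries. A minimal dependent set $R$ of rows has rank $|R|-1$ and has nonzero entries in exactly $|R|-1$ columns.*

### 2.1 Balanced Sets

A row is *mixed* on a column set $X$ if it has both a positive and a negative entry in $X$. It is *unisigned* on $X$ if it has a nonzero entry in $X$ and is not mixed on $X$. A set $X\subseteq W$ is *balanced* if no row of $P$ is unisigned on it.

**Lemma 2.2.** *The support of a nonnegative null vector of any $\tilde P$ is balanced. Conversely, if $X$ is balanced, then $\tilde P\mathbf 1_X=0$ for some $\tilde P$.*

*Proof.* The first statement is clear. For the second, choose the magnitudes in each row so that its entries in $X$ sum to zero. □

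A union of balanced sets is balanced, so each $X\subseteq W$ has a largest balanced subset $\operatorname{core}(X)$. Put $L=\operatorname{core}(W)$. Every feasible solution of every realization has its support in $L$.

The core is computed by the following *elimination*, which is the unisigned partition of [6] carried out one row at a time. While some row is unisigned on $X$, *fire* that row, that is, delete from $X$ all columns in which it is nonzero. No column of a balanced subset is ever deleted, so the final set is the core. Each row fires at most once. With two counters per row, elimination takes $\mathrm O(\gamma)$ time.

Suppose that elimination is applied to $L\setminus K$, where $K\subseteq L$, and is possibly interrupted. When row $i$ fires, let $\sigma_i$ be the sign of its surviving nonzero entries. For a deleted column $j$, let $\rho(j)$ be the row that deleted it. For a fired row $i$ and a column $j\in L$, draw arcs
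$$j\to i\ \text{ if } \sigma_ip_{ij}>0,\qquad i\to j\ \text{ if } \sigma_ip_{ij}<0. \tag{1}$$
The *derivation* of a set $J$ of deleted columns is the smallest set of rows and columns with three properties. It contains $J$. With each column $j\notin K$, it contains $\rho(j)$. With each row $i$, it contains every $j\in L$ with $i\to j$.

**Lemma 2.3.** *Within the derivation of $J$, every vertex is reachable from $J$ and has a directed path to $K$.*

*Proof.* A deleted column $j$ has the arc $j\to\rho(j)$. A fired row $i$ has an outgoing arc because $L$ is balanced. The head of any such arc lies in $K$ or was deleted before $i$ fired. These arcs generate the derivation from $J$. Following them leads backward in time and must end in $K$. □

### 2.2 Mixed Cycles

Let $G(M)$ be the bipartite graph on the rows and columns of a matrix $M$, with a signed edge for each nonzero entry. A cycle of $G(M)$, or a path between two columns, is *mixed* if its two edges at each of its rows have opposite signs. Paths and cycles repeat no vertex, and a single column counts as a mixed path.

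A matrix is *row-mixed* if every row has entries of both signs. A row $i$ is *separating* if no component of $G(M)-i$ contains both a column with $M_{ij}>0$ and a column with $M_{ij}<0$.

**Proposition 2.4** (Fischer, Morris, and Shapiro [3]). *A row-mixed matrix with at least one row and no mixed cycle has a separating row.*

*Proof.* We include a short derivation from Kotzig's theorem [10], which says that a unique perfect matching of a nonempty graph contains a bridge. Form a graph $H$ with two adjacent vertices $i^+,i^-$ for each row $i$. For $i\ne k$, join $i^s$ and $k^t$ if some column has sign $s$ in row $i$ and sign $t$ in row $k$. The edges $i^+i^-$ form a perfect matching.

An alternating cycle of $H$ would give a closed walk in $G(M)$ with distinct rows and with opposite signs at each row. A shortest closed segment of this walk would be a mixed cycle. Hence the matching is unique, and some edge $i^+i^-$ is a bridge. A path in $G(M)-i$ from a positive to a negative column of row $i$ would give a walk from $i^+$ to $i^-$ avoiding this bridge. Thus $i$ is separating. □

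Let $M$ be row-mixed with column set $X$, and let $i$ be a separating row. Let $X^+$ consist of the columns in those components of $G(M)-i$ that contain a positive column of row $i$, and put $X^-=X\setminus X^+$. Row $i$ is nonnegative on $X^+$ and nonpositive on $X^-$. Every other row has all its nonzero entries in $X^+$ or all in $X^-$. The other rows therefore form two row-mixed matrices $M^+$ and $M^-$ with column sets $X^+$ and $X^-$. We call this the *split* of $M$ at $i$.

**Lemma 2.5.** *Let $M$ be row-mixed with no mixed cycle.*

(a) *Every $\tilde M$ has a positive null vector, which can be chosen as a continuous function of $\tilde M$.*

(b) *The rows of every $\tilde M$ remain linearly independent after any one column is deleted.*

*Proof.* We use induction on the number of rows. With no rows, take the all-one vector. Otherwise split $M$ at a separating row $i$, and let $z^\pm$ be the positive null vectors of $\tilde M^\pm$. Put $\alpha=\tilde M[i,X^+]z^+>0$ and $\beta=-\tilde M[i,X^-]z^->0$. Then $z=(\beta z^+,\alpha z^-)$ proves (a).

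For (b), suppose that $y\tilde M$ vanishes outside one column. Since $y\tilde Mz=0$ and $z>0$, we have $y\tilde M=0$. Multiplying by $(z^+,0)$ gives $y_i\alpha=0$. So $y_i=0$, and induction gives $y=0$. □

**Lemma 2.6.** *For a row-mixed submatrix of $P$, a separating row can be found, if one exists, in $\mathrm O(\gamma)$ time. The absence of mixed cycles can be tested in $\mathrm O(m\gamma)$ time.*

*Proof.* Replace each row vertex by two adjacent vertices, one keeping the positive edges and the other the negative edges. A row is separating exactly when its new edge is a bridge, and bridges can be found in linear time. A separating row lies on no mixed cycle. By Proposition 2.4, there is no mixed cycle if and only if repeated deletion of separating rows removes all rows. □

## 3 S-Matrices and Mixed Paths

An *S-matrix* is a row-mixed matrix that has no mixed cycle and has one more column than it has rows. By Lemma 2.5, the null space of each realization is spanned by a positive vector. This is the property by which S-matrices are usually defined [2, 9].

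Lemma 2.5(b) shows that each part of a split has more columns than rows. By counting, both parts of a split of an S-matrix are S-matrices. We call an S-matrix *normalized* if, in each row, the positive entries sum to $1$ and the negative entries sum to $-1$.

Let $Q$ be a mixed path, directed from a column $u$ to a column $v$. Its *weight* $w(Q)$ is the product of the absolute values of the entries on it. Define a row vector $\chi^Q$, indexed by the rows, as follows. If $Q$ visits row $i$, then $\chi^Q_i$ is the sign of the entry through which $Q$ enters $i$. Otherwise $\chi^Q_i=0$.

**Lemma 3.1.** *Let $M$ be a normalized S-matrix. For any columns $u$ and $v$,*
$$\sum_Q w(Q)=1\qquad\text{and}\qquad\Big(\sum_Q w(Q)\chi^Q\Big)M=e_u-e_v,$$
*where $Q$ ranges over the mixed paths from $u$ to $v$. In particular, such a path exists.*

*Proof.* The case $u=v$ is trivial. Otherwise split $M$ at a separating row $i$, and use induction on the number of rows. A mixed path passes between $X^+$ and $X^-$ exactly when it visits $i$, which it does at most once. So if $u$ and $v$ lie on the same side, all the paths lie in $M^+$ or all in $M^-$, and induction applies.

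Since reversing $Q$ negates $\chi^Q$, we may now assume $u\in X^+$ and $v\in X^-$. The mixed paths from $u$ to $v$ are exactly the concatenations
$$Q_1,\ i,\ Q_2. \tag{2}$$
Here $Q_1$ is any mixed path in $M^+$ from $u$ to a column $j$ with $M_{ij}>0$, and $Q_2$ is any mixed path in $M^-$ from a column $k$ with $M_{ik}<0$ to $v$. The two pieces are automatically disjoint.

By induction, the total weight is $(\sum_j M_{ij})(\sum_k|M_{ik}|)=1$. Writing $M_i$ for row $i$, the left side of the second identity is
$$\sum_j M_{ij}(e_u-e_j)+M_i+\sum_k|M_{ik}|(e_k-e_v).$$
This equals $e_u-e_v$, because $M_i=\sum_jM_{ij}e_j-\sum_k|M_{ik}|e_k$. □

We now return to the linear program. A *frame* is a pair $(Y,T)$ with $Y\subseteq U$ and $g\in T\subseteq L$ such that $P[Y,T]$ is an S-matrix. The pair $(\emptyset,\{g\})$ is allowed. By Lemma 2.5(b), each realization has a unique *dual vector* $y\in\mathbb R^U$ that vanishes outside $Y$ and satisfies
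$$y\tilde A[T\setminus\{g\}]=\tilde c[T\setminus\{g\}].$$

The *sources* are $g$ and the columns $j\in T$ with $c_j>0$. The *sinks* are $g$ and the columns $j\in T$ with $c_j<0$. A *route* is a mixed path in $P[Y,T]$ from a source to a sink. For $i\in Y$, put
$$\Sigma_i=\{\chi^Q_i \mid Q \text{ is a route that visits } i\}\subseteq\{+1,-1\}.$$

**Lemma 3.2.** *Let $(Y,T)$ be a frame, and let $i\in Y$.*

(a) *If $\Sigma_i=\emptyset$, then $y_i=0$ in every realization. If $\Sigma_i=\{s\}$, then $\operatorname{sgn}y_i=s$ in every realization.*

(b) *If $s\in\Sigma_i$, then $\operatorname{sgn}y_i=s$ in some realization.*

*Proof.* Scale the columns in $T$, together with their costs, by the positive null vector of $\tilde P[Y,T]$. Then scale the rows by positive numbers so that $\tilde P[Y,T]$ is normalized. This changes no sign in the data or in $y$.

On $T\setminus\{g\}$ we can write
$$\tilde c=\sum_{u,v}\lambda_{uv}(e_u-e_v)\qquad\text{with all }\lambda_{uv}>0, \tag{3}$$
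where $u$ ranges over the sources and $v$ over the sinks. Indeed, give a small value to each pair not involving $g$, and let the pairs $(j,g)$ and $(g,j)$ make up the rest of $\tilde c_j$. By Lemma 3.1,
$$y[Y]=\sum_{u,v}\lambda_{uv}\sum_{Q:\,u\to v}w(Q)\chi^Q .$$
Every route has a positive coefficient in this sum, which proves (a).

For (b), let $Q_0$ be a route from $u_0$ to $v_0$ with $\chi^{Q_0}_i=s$. It uses one positive and one negative entry in each of its rows. So there are normalized realizations of $P[Y,T]$ with $w(Q_0)$ arbitrarily close to $1$. Put $\lambda_{u_0v_0}=1$, make all other $\lambda_{uv}$ small and positive, and define $\tilde c$ on $T\setminus\{g\}$ by (3). These costs have the prescribed signs, and $y[Y]$ is as close to $\chi^{Q_0}$ as we wish. □

## 4 Characterization of Sign-Solvable Linear Programs

For a pair $(Y,T)$ with $Y\subseteq U$ and $g\in T\subseteq L$, define
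$$C=\{j\in L\setminus T\mid c_j\neq0 \text{ or } p_{ij}\ne0\text{ for some } i\in Y\},\qquad S=\operatorname{core}(L\setminus C). \tag{4}$$

**Theorem 4.1.** *A linear program $\mathrm{LP}(A,b,c)$ is properly sign-solvable if and only if it has a frame $(Y,T)$ satisfying the following conditions.*

(F1) *$T\subseteq S$, and $P[S]$ has no mixed cycle.*

(F2) *$c_j\le0$ for all $j\in C$.*

(F3) *$\Sigma_i=\{\operatorname{sgn}p_{ij}\}$ for all $i\in Y$ and $j\in C$ with $p_{ij}\ne0$.*

*In that case, in every realization, a feasible solution is optimal if and only if its support lies in $S$. The optimal supports are exactly the balanced sets $X$ with $g\in X\subseteq S$.*

Thus, after deleting the columns outside $L$ and negating some rows, the data take the following form.

| | $T$ | $C$ | $L\setminus(T\cup C)$ |
|---|---|---|---|
| $c$ | $*$ | $\le0$ | $0$ |
| $Y$ | S-matrix | $\ge0$ | $0$ |
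| $U\setminus Y$ | $*$ | $*$ | $*$ |

Each row of $Y$ that meets $C$ is visited by a route, and routes enter it only through positive entries. The last block row is constrained only by (F1) and by the fact that $L$ is balanced.

**Example 1.** Consider the signs
$$c=(0\ \ 0\ \ {-}\ \ 0\ \ 0),\qquad A=\begin{pmatrix}+&0&0&0&0\\+&+&-&0&+\\+&-&0&+&+\end{pmatrix},\qquad b=\begin{pmatrix}+\\0\\0\end{pmatrix},$$
with rows $i_1,i_2,i_3$ and columns $1,\dots,5$. Take $Y=U$ and $T=\{1,2,3,g\}$, so that $C=\{4,5\}$ and $S=T$. The nontrivial routes are $(g,i_1,1,i_2,3)$ and $(g,i_1,1,i_3,2,i_2,3)$. They enter $i_2$ and $i_3$ only through positive entries, so the program is properly sign-solvable. It lies outside the class of [6], since $\det\tilde P[\{1,5,g\}]$ takes both signs.

If the second entry of row $i_1$ is made positive, the new route $(g,i_1,2,i_3,1,i_2,3)$ violates (F3). The optimal value of $x_1$ is then positive in some realizations and zero in others.

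### 4.1 Sufficiency

Given a frame and a realization, let $y$ be the dual vector and put $\bar c=\tilde c-y\tilde A$. Then $\bar c_j=0$ for every $j\in L\setminus(C\cup\{g\})$. Hence every $d\in\mathbb R^V$ that vanishes outside $L$ satisfies
$$\tilde cd=y\tilde Ad+\sum_{j\in C}\bar c_jd_j. \tag{5}$$

**Lemma 4.2.** *If a frame satisfies* (F2) *and* (F3), *then $\bar c_j<0$ for all $j\in C$ in every realization.*

*Proof.* We have $\bar c_j=\tilde c_j-\sum_{i\in Y}y_i\tilde p_{ij}$ with $\tilde c_j\le0$. By Lemma 3.2(a), $y_i\tilde p_{ij}>0$ whenever $i\in Y$ and $p_{ij}\neq0$. By (4), at least one term is nonzero. □

*Proof of sufficiency in Theorem 4.1.* Fix a realization, and let $X$ be balanced with $g\in X\subseteq S$. By (F1), Lemma 2.5(a) applies to the nonzero rows of $P[X]$. Hence $X$ is the support of a feasible solution. This holds in particular for $X=S$, so some feasible solution vanishes on $C$.

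By (5) and Lemma 4.2, every feasible $x$ has $\tilde cx\le y\tilde b$, with equality exactly when $x$ vanishes on $C$. As the support of $x$ is balanced, this happens exactly when the support lies in $S$. This proves sufficiency and the last two assertions of the theorem. □

### 4.2 Necessity

In this subsection the program is properly sign-solvable, and $\mathcal S$ is its family of optimal supports. By convexity, $\mathcal S$ has a largest member $S^*$. Let $I$ be the set of rows that are nonzero on $S^*$.

In each realization, the optimal solutions form a face of the feasible region. A face is obtained by setting to zero the coordinates that vanish on it. Therefore:

$(*)$ *In every realization, a feasible solution is optimal if and only if its support lies in $S^*$.*

With Lemma 2.2, this shows that $\mathcal S$ contains every balanced $X$ with $g\in X\subseteq S^*$. The next lemma is an inhomogeneous counterpart of a result of [4].

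**Lemma 4.3.** *The matrix $P[S^*]$ has no mixed cycle.*

*Proof.* Let $\mu(X)$ be the number of rows that are mixed on $X$. Any $X\subseteq S^*$ extends to a balanced subset of $S^*$ without decreasing $\mu(X)-|X|$. Indeed, as long as some row is unisigned on $X$, we can add a column of $S^*$ that makes this row mixed.

Suppose that there is a mixed cycle. Extending its column set gives a nonempty balanced $J\subseteq S^*$ with $\mu(J)\ge|J|$. Extending $J\cup\{g\}$ gives a balanced $X\subseteq S^*$ with $\mu(X)\ge|X|-1$, where $X=J$ if $g\in J$. We have $X\in\mathcal S$.

Take a generic realization. Then $\tilde P[X]$ has a positive null vector. Its nonzero rows are independent, since by Proposition 2.1 a minimal dependent set would force every null vector to vanish on a nonempty set of columns. The null space thus has dimension $|X|-\mu(X)\ge1$. It follows that $\mu(X)=|X|-1$, and so $g\notin J$. Moreover the null space is a line, so no proper subset of $X$ belongs to $\mathcal S$.

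Now take a realization with $\tilde P\mathbf 1_J=0$, and a feasible solution $z$ with support $X$. The vector $z-(\min_{j\in J}z_j)\mathbf 1_J$ is feasible, and its support is a proper subset of $X$. By $(*)$ this support belongs to $\mathcal S$, a contradiction. □

Regard $c$ as an additional row, indexed by $r$.

**Lemma 4.4.** *Among the subsets of $I\cup\{r\}$ that cannot be matched into $S^*\setminus\{g\}$ there is a unique minimal one, and it has the form $Y\cup\{r\}$ with $Y\subseteq I$. Let $T$ consist of $g$ and the columns of $S^*$ in which some row of $Y\cup\{r\}$ is nonzero. Then $(Y,T)$ is a frame, $C\cap S^*=\emptyset$, and $\Sigma_i\ne\emptyset$ for all $i\in Y$.*

*Proof.* Take a generic realization and an optimal solution $x$ with support $S^*$. Suppose that $\tilde Ad=0$ and $d$ vanishes outside $S^*\setminus\{g\}$. By $(*)$, $x\pm\varepsilon d$ is optimal for small $\varepsilon$, so $\tilde cd=0$. Thus $\tilde c[S^*\setminus\{g\}]$ is a linear combination of the rows of $\tilde A[I,S^*\setminus\{g\}]$. These rows are independent by Lemmas 4.3 and 2.5(b).

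Let $Y$ be the set of rows with nonzero coefficients in this combination. Then $Y\cup\{r\}$ is the unique minimal dependent set. Proposition 2.1 gives the first assertion and $|T|=|Y|+1$.

The rows of $Y\cup\{r\}$ vanish on $S^*\setminus T$. Hence $C\cap S^*=\emptyset$, and the rows of $Y$ are mixed on $T$. By Lemma 4.3, $(Y,T)$ is a frame. Its dual vector in the generic realization is nonzero throughout $Y$. Lemma 3.2(a) now gives $\Sigma_i\neq\emptyset$ for all $i\in Y$. □

The following lemma completes the proof of Theorem 4.1.

**Lemma 4.5.** *The frame of Lemma 4.4 satisfies $S=S^*$ and* (F1)–(F3).

*Proof.* The set $S^*$ is balanced and avoids $C$, so $S^*\subseteq S$. By Lemma 2.2, $S$ is the support of a feasible solution in some realization. By (5), this solution has value $y\tilde b$. So do the optimal solutions, which also vanish on $C$. Thus $S\in\mathcal S$, and $S=S^*$. Condition (F1) follows from Lemma 4.3.

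Suppose that (F2) or (F3) fails for a column $j\in C$. We construct a realization in three steps.

1. If (F2) fails, choose $\tilde P[Y,T]$ and $\tilde c[T]$ arbitrarily. Otherwise (F3) fails at a row $i\in Y$. Since $\Sigma_i\neq\emptyset$, we have $-\operatorname{sgn}p_{ij}\in\Sigma_i$. By Lemma 3.2(b), choose these entries so that $y_ip_{ij}<0$.
2. A row outside $I$ vanishes on $S$, so it is zero or mixed on $L\setminus S$. Choose its entries in $L\setminus S$ to sum to zero.
3. Choose all other entries arbitrarily. Then increase $\tilde c_j$ in the first case, or $|\tilde p_{ij}|$ in the second, until $\sum_{k\in C}\bar c_k>0$. This changes neither $y$ nor the rows outside $I$.

Define $d\in\mathbb R^V$ to be $1$ on $L\setminus S$ and $0$ outside $L$. By Lemma 2.5(b), its entries on $S\setminus\{g\}$ can be chosen so that $\tilde A[I,V]d=0$. Step 2 then gives $\tilde Ad=0$, and (5) gives $\tilde cd=\sum_{k\in C}\bar c_k>0$.

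Let $x$ be an optimal solution with support $S$. For small $\varepsilon>0$, the vector $x+\varepsilon d$ is feasible and has a larger value. This is a contradiction. □

## 5 Finding an Optimal Support

To apply Theorem 4.1 we need a candidate for $S^*$. The algorithm below accepts any sign pattern and solves a realization of its own choosing. It builds on the admissible paths of [6], but it adds a whole derivation in each round and performs no contraction. The pair $(Y,T)$ that it maintains need not be a frame. A row that enters $Y$ keeps the sign $\sigma_i$ with which it fired.

**Algorithm:** OptSupport$(A,b,c)$

**Step 1:** Compute $L$. If $g\notin L$, report failure.

**Step 2:** Apply elimination to $L\setminus\{g\}$. If a column of $\Pi=\{j\in L\mid c_j>0\}$ survives, report failure. Otherwise let $Y$ be the set of rows in the derivation of $\Pi$, and let $T$ consist of its columns and $g$.

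**Step 3:** Define $C$ by (4), and apply elimination to $L\setminus C$. If no column of $T$ is deleted, return $S=\operatorname{core}(L\setminus C)$. Otherwise stop at the first firing that deletes a column $t\in T$. Add the rows and columns of the derivation of $\{t\}$ to $Y$ and $T$, and repeat Step 3.

**Theorem 5.1.** *Algorithm OptSupport runs in $\mathrm O(m\gamma)$ time. If it reports failure, then some realization has no optimal solution. If it returns $S$, then $S$ is the largest optimal support of some realization.*

*Proof.* After a failure in Step 1, every realization is infeasible. After a failure in Step 2, the balanced set $Z=\operatorname{core}(L\setminus\{g\})$ contains a column with positive cost. Choose $\tilde A$ with $\tilde A\mathbf 1_Z=0$, and make that cost so large that $\tilde c\mathbf 1_Z>0$. This realization is infeasible or unbounded.

Suppose that the algorithm does not fail. Let $D$ be the digraph on $Y\cup T\cup\{r\}$ with the arcs (1) between $Y$ and $T$, an arc from $r$ to each source in $T$, and an arc from each sink in $T$ to $r$. We claim that two invariants hold at the start of Step 3.

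(I1) If $j\in L\setminus T$, then $c_j\le0$ and $\sigma_ip_{ij}\ge0$ for all $i\in Y$.

(I2) The digraph $D$ is strongly connected.

Invariant (I1) holds because $\Pi\subseteq T$ and a derivation contains all out-neighbors in $L$ of its rows. After Step 2, (I2) follows from Lemma 2.3, since the columns of $\Pi$ are sources and $g$ is both a source and a sink.

Consider a round of Step 3 that adds a derivation. By (I2), every row of $Y$ is mixed on $T$. All of $T$ is present at each firing of the round, so no row of $Y$ fires. The added rows are therefore new, and there is at least one. By Lemma 2.3, each added vertex is reachable from $t$ and has a path to an added column $j\in C$. By (I1) and (4), $j$ has an arc to $r$ or to an old row of $Y$. So (I2) is preserved. There are at most $m+1$ rounds, and each takes $\mathrm O(\gamma)$ time.

At termination we have $T\subseteq S$. By (I2), $D$ has a circulation that is positive on every arc. For $i\in Y$ and $j\in T$, let $|\tilde p_{ij}|$ be the flow on the arc between $i$ and $j$. For $j\in T\setminus\{g\}$, let $|\tilde c_j|$ be the flow on the arc between $r$ and $j$. Flow conservation gives
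$$\sum_{j\in T}\tilde p_{ij}=0\quad(i\in Y),\qquad\sum_{i\in Y}\sigma_i\tilde p_{ij}=\tilde c_j\quad(j\in T\setminus\{g\}).$$
The rows of $Y$ vanish on $S\setminus T$, and $S$ is balanced. So the remaining magnitudes can be chosen to give $\tilde P\mathbf 1_S=0$.

Let $y$ equal $\sigma$ on $Y$ and zero elsewhere. Then $\tilde c-y\tilde A$ vanishes on $L\setminus(C\cup\{g\})$, and it is negative on $C$ by (I1). Hence every feasible solution has value at most $y\tilde b$, with equality exactly when it vanishes on $C$. Thus $\mathbf 1_S$ is optimal, and every optimal support is a balanced subset of $L\setminus C$, hence of $S$. □

**Corollary 5.2.** *Given any sign-solvable $\mathrm{LP}(A,b,c)$, one can in $\mathrm O(m\gamma)$ time find its largest optimal support or conclude that it has no optimal solution. In the first case, an optimal solution for given numerical data can be computed with $\mathrm O(m\gamma)$ arithmetic operations.*

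*Proof.* All realizations have the same optimal supports, so the first statement follows from Theorem 5.1. By Theorem 4.1, $P[S]$ has no mixed cycle, and its positive null vector, scaled to be $1$ at $g$, is optimal. The recursion of Lemma 2.5 computes this vector with at most $m$ splits, each costing $\mathrm O(\gamma)$ by Lemma 2.6. □

## 6 Recognizing Sign-Solvability

A frame can have exponentially many routes. The decomposition (2) lets us search over pairs of columns instead.

**Lemma 6.1.** *For a frame $(Y,T)$, all the sets $\Sigma_i$ can be computed in $\mathrm O(m\gamma)$ time.*

*Proof.* Split $P[Y,T]$ recursively until only single columns remain. This takes $\mathrm O(m\gamma)$ time by Lemma 2.6. For distinct $u,v\in T$, let $i(u,v)$ be the row whose split separates them. Let $s(u,v)$ be $+1$ if $u$ goes to the positive side of that split, and $-1$ otherwise. Since $|T|\le m+1$, these values can be tabulated in $\mathrm O(m^2)$ time.

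Define a digraph on the ordered pairs of columns of $T$. A pair $(u,u)$ has no successor. For $u\ne v$, put $i=i(u,v)$ and $s=s(u,v)$. The successors of $(u,v)$ are
$$(u,j)\ \text{ with } \operatorname{sgn}p_{ij}=s,\qquad\text{and}\qquad (k,v)\ \text{ with } \operatorname{sgn}p_{ik}=-s.$$

By the proof of Lemma 3.1, every mixed path from $u$ to $v$ enters row $i$ with sign $s$. It consists of a mixed path for a successor of the first kind, the row $i$, and a mixed path for a successor of the second kind. These two pieces can be chosen independently, and every pair has at least one mixed path.

By induction on the splits, some mixed path from $u$ to $v$ enters a row $h$ with sign $t$ if and only if a pair $(u',v')$ with $i(u',v')=h$ and $s(u',v')=t$ is reachable from $(u,v)$. So one search, started from all source–sink pairs, yields all the sets $\Sigma_h$.

There are $\mathrm O(m^2)$ pairs. The successors of the first kind depend only on $(u,i)$, and those of the second kind only on $(v,i)$. We generate each such list once, so each row is scanned at most $2|T|$ times. The total time is $\mathrm O(m\gamma)$. □

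**Theorem 6.2.** *One can decide in $\mathrm O(m\gamma)$ time, from the signs alone, whether $\mathrm{LP}(A,b,c)$ is properly sign-solvable. In particular, sign-solvability of a linear program in standard form that has an optimal solution can be decided in $\mathrm O(m\gamma)$ time.*

*Proof.* Perform the following steps.

1. Run OptSupport, and reject if it fails. Call its output $S^*$, and let $I$ be the set of rows that are nonzero on $S^*$.
2. Reject if $P[S^*]$ has a mixed cycle.
3. Find a matching of $I$ into $S^*\setminus\{g\}$. One exists by Lemma 2.5(b). Search for alternating paths from $r$, and reject if an augmenting path is found. Otherwise the rows reached form the minimal unmatchable set $Y\cup\{r\}$. Define $T$ as in Lemma 4.4.
4. Compute $C$ and $S$ by (4). Accept if $S=S^*$ and (F2) and (F3) hold, and reject otherwise.

In Step 3, the rows of $Y$ are mixed on $T$, we have $|T|=|Y|+1$, and there is no mixed cycle. So $(Y,T)$ is a frame with $T\subseteq S^*$. If the procedure accepts, this frame satisfies (F1)–(F3), and Theorem 4.1 shows that the program is properly sign-solvable.

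Conversely, suppose that the program is properly sign-solvable. By Theorem 5.1, $S^*$ is the largest optimal support of some realization, and hence of all. By Lemmas 4.3–4.5, the procedure accepts.

The matching needs at most $m$ augmentations of $\mathrm O(\gamma)$ time each. The other steps take $\mathrm O(m\gamma)$ time by Theorem 5.1 and Lemmas 2.6 and 6.1. □

## 7 Nonlinear Programs

A model whose coefficients are known only by sign is seldom known to be linear. Consider
$$\text{maximize }\psi(x)\quad\text{subject to }\varphi(x)=0,\ x\ge0, \tag{6}$$
where $\psi$ and $\varphi=(\varphi_i)_{i\in U}$ are continuously differentiable on the nonnegative orthant. We call (6) a *nonlinear realization* of $\mathrm{LP}(A,b,c)$ if the following hold.

- The vector $-\varphi(0)$ has the signs of $b$.
- At every point, the Jacobian $D\varphi$ has the signs of $A$, and the gradient $D\psi$ has the signs of $c$.
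- There is an $\varepsilon>0$ such that all nonzero entries of $D\varphi$ have absolute value in $[\varepsilon,1/\varepsilon]$ at every point.

No convexity is assumed.

**Theorem 7.1.** *Suppose that $\mathrm{LP}(A,b,c)$ is properly sign-solvable, with largest optimal support $S$. In every nonlinear realization, the global optima are exactly the feasible points with support in $S$. Their supports are exactly the optimal supports of $\mathrm{LP}(A,b,c)$.*

*Proof.* Put $\hat b=-\varphi(0)$. For $x,x'\ge0$, let $A(x,x')$ and $c(x,x')$ be the averages of $D\varphi$ and $D\psi$ over the segment from $x$ to $x'$. They have the signs of $A$ and $c$. A point $x\ge0$ is feasible exactly when $A(0,x)x=\hat b$. So feasible points have balanced supports, which lie in $L$.

Let $X$ be balanced with $g\in X\subseteq S$. Let $\mathcal K$ be the compact convex set of matrices with the signs of $A$ whose nonzero entries have absolute value in $[\varepsilon,1/\varepsilon]$. By Theorem 4.1 and Lemma 2.5(a), there is a continuous map $\tilde A\mapsto x(\tilde A)$ on $\mathcal K$ such that $x(\tilde A)$ is a nonnegative solution of $\tilde Ax=\hat b$ with support $X$. The map $\tilde A\mapsto A(0,x(\tilde A))$ sends $\mathcal K$ continuously into itself. By Brouwer's theorem it has a fixed point, which yields a feasible point of (6) with support $X$.

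Now let $x$ and $x'$ be feasible, with the support of $x$ in $S$. Then $A(x,x')(x'-x)=0$. Take a frame as in Theorem 4.1, and apply (5) to the realization $(A(x,x'),\hat b,c(x,x'))$ with $d=x'-x$. This gives
$$\psi(x')-\psi(x)=c(x,x')(x'-x)=\sum_{j\in C}\bar c_jx'_j .$$
By Lemma 4.2, the sum is nonpositive. It is zero exactly when $x'$ vanishes on $C$, that is, when the support of $x'$ lies in $S$. □

## 8 Limits of Tractability

A matrix $B$ is *sign-central* if every $\tilde B$ has a nonzero nonnegative null vector. It is an *L-matrix* if every $\tilde B$ has independent rows. Both properties are co-NP-complete to recognize [1, 9].

The hardness in part (a) below is due to [6]. The report version of [6] also asserts membership in co-NP, by an argument that does not bound the size of the certificate. Theorem 6.2 gives a short proof.

**Theorem 8.1.**

(a) *For arbitrary programs in standard form, deciding sign-solvability is co-NP-complete.*

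(b) *It is co-NP-hard to decide whether one specified variable takes the same set of signs over the optimal solutions of every realization. This holds even for programs in standard form all of whose realizations have optimal solutions.*

(c) *If free variables are allowed, deciding sign-solvability is co-NP-hard, even when every realization has an optimal solution.*

*Proof.* A program fails to be sign-solvable exactly when it is not properly sign-solvable and some realization has an optimal solution. The first condition is polynomial by Theorem 6.2.

For the second condition, take a realization with primal and dual optimal solutions $x$ and $y$. After positive scaling of rows and columns, $x\in\{0,1\}^V$ and $y\in\{0,\pm1\}^U$. For fixed $x$ and $y$, primal feasibility, dual feasibility, and complementary slackness are homogeneous linear conditions on the coefficients. The strict sign requirements can therefore be replaced by bounds $\ge1$ and $\le-1$. So the certificate $(x,y)$ can be checked by linear programming. This proves membership in (a).

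Recognizing sign-central matrices remains co-NP-hard when $B$ is required to have a nonempty balanced column set. Indeed, this requirement can be tested by elimination, and a matrix that fails it is not sign-central. For such a $B$, some $\tilde B$ has a nonzero nonnegative null vector.

Let $\mathbf 1$ be the all-one row vector. A realization of $\mathrm{LP}(B,0,\mathbf 1)$ is unbounded if $\tilde B$ has such a vector, and has the unique optimum $0$ otherwise. So this program is sign-solvable exactly when $B$ is sign-central. This proves (a).

For (b), consider
$$\text{maximize } x_0\quad\text{subject to } Bx=0,\ \ \mathbf 1x-x_0=0,\ \ x_0+x_0'=1,\ \ x,x_0,x_0'\ge0 .$$
Every realization has an optimal solution. The optimal $x_0$ is positive if $\tilde B$ has a nonzero nonnegative null vector, and zero otherwise. So its sign is determined exactly when $B$ is sign-central.

For (c), we may restrict the L-matrix problem to matrices $B$ whose rows can be matched into the columns, since no other matrix is an L-matrix. Consider maximizing $0$ subject to $B^\top x=0$, with $x$ free. The vector $0$ is always optimal, and it is the only solution of a generic realization. The program is thus sign-solvable exactly when $B$ is an L-matrix. □
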